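# An Elementary Proof of Convergence of the Exploration/Selection Algorithm With Application to Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem for the exploration/selection (E/S) algorithm, in the form established by Destrempes, Mignotte, and Angers. The exploration graph is finite and strongly connected, of diameter $D$, and need not be symmetric. The exploration distributions may be chosen adaptively from a finite family. If the population has more than $D$ members, and the exploration probabilities $p_t$ decrease to zero with $\sum_t p_t^D=\infty$, then the population consists of copies of a global minimum with probability tending to one. The proof is a union bound over three events in a window of time. It uses no large deviation theory, spanning trees, cycles, or stationary distributions. We also show that neither the population bound nor the divergence condition can be weakened in a guarantee that depends on $D$ alone.**

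***Index Terms*—Convergence in probability, exploration/selection (E/S) algorithm, hidden Markov random field (HMRF) models, stochastic optimization.**

## I. Introduction

Global optimization on a finite set underlies many Bayesian methods of image analysis. The exploration/selection (E/S) algorithm of François [2], [3] is attractive for this purpose, because parameters that guarantee its convergence can be read off the diameter of a graph, without knowledge of the function to be minimized. Destrempes, Mignotte, and Angers [1] built on it their exploration/selection/estimation (ESE) procedure for hidden Markov random field (HMRF) models. They also extended the convergence theorem to nonsymmetric graphs and to exploration distributions that are updated during the run.

Several methods are available for proving results of this kind. The proofs in [1] and [2] treat the algorithm as a generalized simulated annealing, within the theory of Freidlin and Wentzell [4]. In [1], the minima of a virtual energy are located by modifying optimal spanning trees, with the help of a lemma of Cerf [5]. The exit heights of cycles are then bounded, and Trouvé's convergence theorem [6] is applied. The same authors later gave a second proof for the ESE procedure, based on finite-time bounds [7]. The text of [7] was not available to us, so we cannot compare that proof with ours, and we claim no priority for the use of such bounds.

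In evolutionary game theory, Ellison's radius–coradius theorem [8] locates the limit of the stationary distributions by comparing the cost of leaving a set with the cost of reaching it. Robles [9] and Pak [10] treat decreasing noise through the ergodic theory of inhomogeneous chains. More recently, Benaïm, Bravo, and Faure [11] have studied occupation measures by means of spectral gaps. Direct estimates of the probability of finding and keeping an optimum are also traditional in evolutionary computation; see the survey [12].

In this paper, we keep two observations from the earlier work. One member can walk to a global minimum in at most $D$ explorations (see [1, Lemma 2], which is derived from [3]). A global minimum can be lost only if all the members explore at once (see the proof of [1, Prop. 1]). Weighing one against the other is in the spirit of [8]. Our point is that, on a suitably chosen window of time, these observations already prove the theorem, with no appeal to any other result.

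Section II describes the algorithm and states the theorem. Section III contains the whole proof, and Section IV applies the theorem to the ESE procedure. Two appendixes, on which the proof does not depend, show that the hypotheses are sharp and recover the intermediate propositions of [1].

## II. The E/S Algorithm and Its Convergence

### A. Algorithm Considered in This Paper

Let $f$ be a real function on a finite set $A$ with at least two elements, and let $A_*$ be its set of global minima. Let $\mathcal G$ be a strongly connected directed graph on $A$, of diameter $D$, and write $N(x)$ for the set of out-neighbors of $x$. For each $x\in A$ and each $\phi$ in a finite auxiliary set $B$, we are given a positive distribution $a_\phi(x,\cdot)$ on $N(x)$. By finiteness,

$$\varepsilon=\min\{a_\phi(x,x'):\ \phi\in B,\ x\in A,\ x'\in N(x)\}>0.$$

A *population* is an element $\vec x=(x_1,\ldots,x_m)$ of $A^m$. Its best member $\alpha(\vec x)$ is the one with the least value of $f$, ties going to the least index.

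Fix a *schedule* $p_0,p_1,\ldots$ in $(0,1)$. Iteration $t$ turns the population $X(t)$ into $X(t+1)$ as follows.

1) **Updating**: Elements $\phi_1,\ldots,\phi_m$ of $B$ are chosen by any rule based on the history of the run.
2) **Exploration/selection**: Given that history, the members act independently. With probability $p_t$, member $l$ *explores*, and $X_l(t+1)$ is drawn from $a_{\phi_l}(X_l(t),\cdot)$. Otherwise it *selects*, and $X_l(t+1)=\alpha(X(t))$.

This covers both the plain and the modified algorithm of [1, Sec. II-C].

### B. Statement of the Theorem

Let $U_*=\{(a,\ldots,a):a\in A_*\}$. In [1], this set is identified with $A_*$.

*Theorem 1:* Assume that $m>D$, and that the schedule is nonincreasing, tends to $0$, and satisfies $\sum_t p_t^D=\infty$. Then

$$\lim_{t\to\infty}\ \max_{\vec x}\ P\big(X(t)\notin U_*\mid X(0)=\vec x\big)=0.$$

In particular, this holds for $p_t=(t+2)^{-1/\tau}$, for every $\tau\ge D$.

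The last assertion is Corollary 1 of [1], with both of the extensions made in Appendix I of that paper. It includes the boundary case $m=D+1$, $\tau=D$.

## III. Proof of Convergence

### A. A Bound on a Window of Time

Set $w_j=(p_{jD})^D$ for $j\ge0$.

*Proposition 1:* Assume that $m>D$ and that the schedule is nonincreasing. Let $0\le k\le n=\lfloor t/D\rfloor$, and put $S=w_{k+1}+\cdots+w_n$. Then, for every initial population,

$$P\big(X(t+1)\notin U_*\big)\le e^{-\varepsilon^D S}+D(S+1)\,p_{kD}+m\,p_t.\tag{1}$$

*Proof:* Call a population *good* if at least one of its members lies in $A_*$. Consider three events.

- $E_1$: none of $X(kD),\ldots,X(nD)$ is good.
- $E_2$: at some iteration $s$ with $kD\le s<t$, all $m$ members explore.
- $E_3$: at iteration $t$, some member explores.

A member that selects from a good population receives a global minimum. So, if neither $E_1$ nor $E_2$ occurs, a good population appears and its successors up to $X(t)$ are all good. If $E_3$ does not occur either, every member then copies $\alpha(X(t))\in A_*$, and $X(t+1)\in U_*$. It remains to bound the three probabilities.

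Let $k<j\le n$, and condition on the history up to time $(j-1)D$. Choose a path of at most $D$ arcs from the position of member 1 to $A_*$. At each iteration $s<jD$, whatever has happened before, this member follows a prescribed outgoing arc with probability at least $\varepsilon p_s\ge\varepsilon p_{jD}$. Hence, with conditional probability at least $\varepsilon^Dw_j$, it follows the whole path, and one of $X((j-1)D),\ldots,X(jD)$ is good. Applying this successively for $j=k+1,\ldots,n$ gives

$$P(E_1)\le\prod_{j=k+1}^n(1-\varepsilon^Dw_j)\le e^{-\varepsilon^DS}.\tag{2}$$

Next, since $m\ge D+1$ and the schedule is nonincreasing,

$$P(E_2)\le\sum_{s=kD}^{t-1}p_s^m\le p_{kD}\sum_{s=kD}^{t-1}p_s^D\le p_{kD}\,D\sum_{j=k}^nw_j\le D(S+1)\,p_{kD}.$$

Finally, $P(E_3)\le mp_t$. ∎

### B. Choice of the Window

*Proof (Theorem 1):* By monotonicity, $D\sum_jw_j\ge\sum_sp_s^D=\infty$. Fix $L>0$. For large $t$, let $k$ be the largest index for which $S=w_{k+1}+\cdots+w_n\ge L$. Since no term exceeds $1$, we have $S\le L+1$. Since every tail of the series diverges, $k\to\infty$ as $t\to\infty$. The last two terms of (1) therefore tend to $0$, and

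$$\limsup_{t\to\infty}\ \max_{\vec x}\ P\big(X(t+1)\notin U_*\mid X(0)=\vec x\big)\le e^{-\varepsilon^DL}.$$

Now let $L\to\infty$. ∎

### C. Remarks on the Proof

The graph entered only through paths leading to $A_*$. Thus, strong connectivity can be dropped, and $D$ can be any positive integer such that $A_*$ is reachable from every point in at most $D$ steps. The set $B$ entered only through $\varepsilon$, so it may be infinite if the exploration distributions have a common positive lower bound.

All the estimates hold conditionally on the full history. For this reason, the auxiliary elements need no separate treatment, even though they can make $X(t)$ non-Markovian.

## IV. Application to the ESE Procedure

### A. Convergence to the Bayesian Estimator

In [1], a solution is a pair $(x,v)$, where $v$ is a nonzero vector of $K$ bits marking the allowed classes, and $x$ labels the pixels with allowed classes. Given the image $y$, the Bayesian estimator is a triple $(x,v,\phi)$ that minimizes

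$$g(x,\phi)=\rho(x)-\log P(y\mid x,\phi)+\beta\sum_{\langle s,s'\rangle}\big(1-\delta(x_s,x_{s'})\big).$$

Here, $\rho$ is a global constraint, and the last term is the Potts energy. As in [1, Sec. II], we assume that the likelihoods are positive and that the estimation step returns a maximum likelihood estimator $\hat\Phi(x,y)$. The fitness is then $f(x,v)=g(x,\hat\Phi(x,y))=\min_\phi g(x,\phi)$.

An exploration flips each bit of $v$ with probability $1/(2K)$, and switches one bit on if none is left. It then performs one Gibbs sweep over the allowed labels, using the member's current parameters. After each iteration, each member re-estimates the parameters of the classes present in its labeling and keeps the others.

*Corollary 1:* Under these assumptions, let $m\ge2$ and $p_t=(t+2)^{-1/\tau}$ with $\tau\ge1$. Then the probability that all $m$ triples held by the ESE procedure at time $t$ minimize $g$ tends to $1$.

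*Proof:* The parameters of a class are either initial values or estimates computed on a subset of the pixels, so they range over a finite set. One exploration gives positive probability to every nonzero $v'$, and then to every labeling allowed by $v'$. Hence, Theorem 1 applies with $D=1$. When $(x,v)$ minimizes $f$, the estimation step supplies a $\phi$ with $g(x,\phi)=f(x,v)$, because classes absent from $x$ do not affect $g$. ∎

### B. Mode of Convergence

The limit in [1, Sec. II-D] is said to hold with probability 1. It should be read as a limit in probability, as in Corollary 1 of that paper. Indeed, if $f$ is not constant, member 1 jumps to a given nonoptimal solution at iteration $t$ with conditional probability at least $\varepsilon p_t$. Since $\sum_tp_t=\infty$, it almost surely does so infinitely often.

An almost sure statement does hold for the best member. In the setting of Theorem 1, assume also that $\sum_tp_t^m<\infty$; for the standard schedule, this means $D\le\tau<m$. Letting $n\to\infty$ in (2) shows that, almost surely, good populations occur at arbitrarily late times. By the Borel–Cantelli lemma, there are almost surely only finitely many iterations at which all members explore. Hence, almost surely, $\alpha(X(t))\in A_*$ for all large $t$.

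## V. Conclusion

The convergence of the E/S algorithm comes down to one comparison. On a late window over which $\sum p_s^D$ is a large constant, a global minimum is very likely to be found. If $m>D$, then $\sum p_s^m$ is small on the same window, so the population is very unlikely to lose it.

The resulting bound (1) is explicit and does not involve $f$. For images, however, $\varepsilon$ is extremely small, and (1) should not be expected to give a practical stopping rule.

## Appendix I

We show that both conditions of Theorem 1 are needed for a guarantee that depends only on the diameter.

*Proposition 2:* Let $\mathcal G$ be the directed cycle $0\to1\to\cdots\to D\to0$, with $f(i)=i$ and $X(0)=\vec1=(1,\ldots,1)$. Let the schedule be nonincreasing with limit $0$. If $P(X(t)\in U_*)\to1$, then $m>D$ and $\sum_tp_t^D=\infty$.

*Proof:* Here, $U_*=\{\vec0\}$. Put $r=\min(m,D)$.

Suppose that $X(s)=\vec1$, and that some member selects at each of the iterations $s,\ldots,t-1$. Until $0$ appears, the best member is then $1$, so a member can reach $0$ only by exploring $D$ times in a row. Such a run begins at iteration $i$ with probability at most $mp_i^D$. Consequently, given any history with $X(s)=\vec1$, the probability that one of $X(s),\ldots,X(t)$ is good is at most

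$$\sum_{i=s}^{t-1}\big(p_i^m+mp_i^D\big)\le(m+1)\sum_{i=s}^{t-1}p_i^r.\tag{3}$$

If $\sum_ip_i^r<\infty$, choose $s$ so that (3) is at most $1/2$ for all $t$. With positive probability, nobody explores before time $s$. Hence, with positive probability, no population is ever good, contrary to the hypothesis. So $\sum_ip_i^r=\infty$, and it remains to exclude $m\le D$.

In that case, $r=m$. Let $\eta=1/(4(m+1))$. For each large $s$, we have $P(X(i)=\vec0)\ge1/2$ for all $i\ge s$, and we can choose $t>s$ with

$$\eta\le\sum_{i=s}^{t-1}p_i^m\le2\eta.$$

For $s\le i<t$, let $C_i$ be the event that $X(i)=\vec0$ and none of $X(i+1),\ldots,X(t)$ is good. These events are disjoint. If all members explore from $\vec0$, the result is $\vec1$, so (3) gives $P(C_i)\ge p_i^m/4$. Thus, $P(X(t)\notin U_*)\ge\eta/4$ for arbitrarily large $t$, a contradiction. ∎

## Appendix II

The proof in [1] passes through two propositions, concerning the set $\mathcal W_*$ of minima of the virtual energy $W$ and the critical height $H_1$. Section III needs neither. For comparison, we recover both from the usual probabilistic meaning of these quantities.

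Take uniform exploration distributions and a constant schedule $p$. This gives a family of Markov chains with the transition costs of [1]. We use two standard facts about irreducible chains with rare transitions [4], [13], valid as $p\to0$.

- (a) The stationary distribution satisfies $\mu_p(\vec x)=p^{\,W(\vec x)-\min W+o(1)}$.
- (b) From any point of a cycle $C\ne A^m$ of exit height $H_e(C)$, the mean exit time is $p^{-H_e(C)+o(1)}$.

By definition, $H_1$ is the largest exit height of a cycle disjoint from $\mathcal W_*$.

*Proposition 3 ([1, Props. 1 and 2]):* If $m>D$, then $\mathcal W_*\subset U_*$ and $H_1\le D$.

*Proof:* Let $a\in A_*$. If member 1 walks to $a$ and all members then select, the population becomes $\vec a=(a,\ldots,a)$, by the rule for ties. From any population, this happens within $D+1$ iterations with probability at least $(\varepsilon p)^D(1-p)^m$. So the mean hitting time of $\vec a$ is $O(p^{-D})$.

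Conversely, any $\vec x$ can be reached from $\vec a$. Choose walks from $a$ to each $x_l$, adding closed walks if necessary so that none is shorter than the first. Let each member select until it must set out for all the walks to end together. Member 1 stays at $a$ as long as anyone selects, so every selection returns $a$. Thus, the chain is irreducible.

Start the chain from $\mu_p$, and apply (1) with $k=0$ and $n=\lceil(\varepsilon p)^{-D}\log(1/p)\rceil$. This gives $\mu_p(A^m\setminus U_*)=O(p\log(1/p))$, and (a) yields $\mathcal W_*\subset U_*$.

Finally, choose $\vec a\in\mathcal W_*$. A cycle disjoint from $\mathcal W_*$ has been left by the time $\vec a$ is hit, so (b) yields $H_1\le D$. ∎
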